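\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Decomposition for Bayesian Networks: A Short Proof by Sink Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heng, Hu, and Sun showed that a directed convex d-separator splits the
density of a Bayesian network into marginals that factorize according to
the corresponding induced subgraphs. Their argument relies on the Markov
theory of directed acyclic graphs and on an earlier theorem about the
independence models of directed convex subgraphs. We prove the result
directly from the product formula, with one lemma about paths and one
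induction. Deleting a suitable sink removes the same factors from both
sides of the decomposition identity, and these factors make up the
required factorizations. The proof uses neither conditional independence
nor positivity.
\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes a joint density as a product with one
factor for each vertex of a directed acyclic graph (DAG). For learning and
inference, it is useful to replace a large network by several small ones.
The obstacle is marginalization. Integrating out a variable fuses the
factors that contain it, and the result need not factorize according to
the remaining graph.

Heng, Hu, and Sun \cite[Theorem~1]{hhs} gave a condition under which this
obstacle disappears. Let $A,B,S$ partition the vertex set $V$, where $S$
is directed convex (d-convex) and d-separates $A$ from $B$. Then the
marginal densities satisfy
\[
p_V\,p_S=p_{A\cup S}\,p_{B\cup S},
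\]
and each of them factorizes according to its induced subgraph. The
identity alone is classical, so the substance lies in the factorizations.
This paper gives an elementary proof of both assertions.

{\bf Related work}. Li and Guo \cite{li} decomposed BNs along complete
d-separators, and \cite{hhs} relaxed completeness to d-convexity. The
proof in \cite{hhs} has four ingredients. The global Markov property
\cite{ldll} turns d-separations into conditional independences. A path
argument passes d-convexity from $S$ to $A\cup S$ and $B\cup S$. A theorem
of Heng et al.\ \cite[Theorem~1]{hgs} shows that every d-separation in a
d-convex subgraph also holds in the full DAG. Finally, the implication
from the Markov property to factorization turns independences back into
products.

{\bf Collapsibility}. A BN is collapsible onto a set if its marginals on
that set are exactly the distributions of the induced sub-model. Xie and
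Geng \cite{xie} related this property to the preservation of
d-separations, and \cite{hgs} connected it with d-convexity. Deng et al.\
\cite{deng} studied a stronger convexity that also preserves maximum
likelihood estimates. In \cite{hhs}, collapsibility onto d-convex sets is
the main input to the decomposition theorem. Here it is a corollary.

{\bf Main contributions}. We prove the theorem without any of the four
ingredients above. Lemma~\ref{lem:main} shows that the factors which fuse
with the factor of a suitable sink bring in no new variable of $S$. A
single induction then gives the identity and all three factorizations
together. The only outside result is Tonelli's theorem, which for discrete
variables is a reordering of sums.

The devices we use have earlier sources. Removing an unobserved sink is
Shachter's barren node reduction \cite{shachter}. Deleting the edges that
leave a conditioning set is used by Darwiche \cite{darwiche}. The closest
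computation is that of Tian and Pearl \cite[Lemma~2]{tian}, who group
factors by c-components and sum over the last variable, as we do in
\eqref{eq:split}. Diverting a path along directed edges is a familiar step
in work on inducing paths \cite{verma,rs,deng}. Our contribution is
Lemma~\ref{lem:main} and the induction that treats all four marginals at
once.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dec} proves the
lemma and the theorem and then extends the theorem to trees.
Section~\ref{sec:con} discusses the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Terminology}

Let $\G=(V,E)$ be a finite DAG. We write $\G_K$ for the subgraph induced
by $K\subseteq V$, and $K-v$ for $K\setminus\{v\}$. A vertex $v$ has
parent set $pa(v)$ and family $fa(v)=pa(v)\cup\{v\}$. It is a \emph{sink}
if it has no children. The set $An(K)$ consists of $K$ and all ancestors
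of its vertices. These notions always refer to $\G$.

A \emph{path} has distinct vertices and may traverse edges in either
direction. An internal vertex is a \emph{collider} if both of its edges on
the path point into it. A set $S$ \emph{blocks} a path if some internal
non-collider lies in $S$ or some collider lies outside $An(S)$. It
\emph{d-separates} $A$ from $B$ if it blocks every path between
them.\footnote{This is the standard definition, as in \cite{hgs}. The
collider condition is misprinted in \cite{hhs}, where, read literally, it
would block even a single edge.}

\subsection{Bayesian Networks and Their Marginals}

Each variable $x_v$ ranges over a space with a $\sigma$-finite measure
$dx_v$, such as counting or Lebesgue measure. Densities refer to products
of these measures, and equalities between densities hold almost
everywhere. We use the convention $0\cdot\infty=0$.

A \emph{kernel for $v$ given $Z$} is a non-negative measurable function of
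$(x_v,x_Z)$ whose integral over $x_v$ is always $1$. The model $\M(\G)$
consists of the densities that \emph{factorize according to $\G$}:
\begin{equation}\label{eq:bn}
p=\prod_{w\in V}k_w ,
\end{equation}
where $k_w$ is a kernel for $w$ given $pa(w)$. Integration in reverse
topological order shows that $k_w$ is then a version of
$p(x_w\mid x_{pa(w)})$. The marginal on $K$ is
$p_K=\int p\,dx_{V\setminus K}$, so that $p_V=p$ and $p_\emptyset=1$. We
put $\M(\G,K)=\{p_K:p\in\M(\G)\}$.

\section{Decomposition of Bayesian Networks}\label{sec:dec}

\subsection{Directed Convexity at a Sink}

\begin{definition}[d-convex, \cite{hgs}]
A path between distinct $u,v\in S$ is \textbf{inducing} over $S$ if all
its internal vertices in $S$ are colliders and all its colliders lie in
$An(\{u,v\})$. The set $S$ is \textbf{d-convex} if the endpoints of every
such path are adjacent.
\end{definition}

Given $S$, let $\HH$ be the graph obtained from $\G$ by deleting every
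edge $s\to w$ with $s\in S$. On a path in $\HH$, every internal vertex in
$S$ is automatically a collider. The \emph{component} of a vertex is the
set of vertices joined to it by paths in $\HH$, including itself.

\begin{lemma}\label{lem:main}
Let $S$ be d-convex and contain every sink of $\G$. Let $v$ be a sink of
$\G$, with component $D$. Then
\[
fa(w)\cap S\subseteq fa(v)\qquad\text{for every }w\in D.
\]
\end{lemma}

\begin{proof}
Since $v$ is a sink, d-convexity forces every inducing path from $v$ to
end at a parent of $v$.

We first show that $D\subseteq An(v)$. Otherwise, take a path in $\HH$
from $v$ whose last vertex $c$ is its only vertex outside $An(v)$. Its
last edge points into $c$, because $c\notin An(v)$. Continue from $c$
along directed edges until $S$ is first met, at $u$ (possibly $u=c$). This
must happen, as every sink lies in $S$. The added vertices descend from
$c$, so they lie outside $An(v)$ and repeat no earlier vertex. We obtain a
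path in $\HH$ whose colliders all precede $c$ and hence lie in $An(v)$. It
is inducing, so $u\in pa(v)$. This gives $c\in An(v)$, a contradiction.

Now let $w\in D$ and $u\in fa(w)\cap S$, with $u\ne v$. If $u\in D$, take
a path in $\HH$ from $v$ to $u$. If $u\notin D$, take one from $v$ to $w$
and append $w\leftarrow u$. In either case, the internal vertices lie in
$D\subseteq An(v)$, and those in $S$ are colliders. The path is inducing,
so $u\in pa(v)$.
\end{proof}

\subsection{The Decomposition Theorem}

\begin{definition}[Decomposition, \cite{hhs}]
A partition $(A,B,S)$ of $V$ is a \textbf{decomposition} of $\G$ if $S$ is
d-convex and d-separates $A$ from $B$. We allow empty parts.
\end{definition}

\begin{remark}\label{rem:restrict}
Intersecting the three parts with any $W\subseteq V$ gives a decomposition
of $\G_W$. Indeed, passing from $\G_W$ to $\G$ changes neither colliders
nor adjacency within $W$, and it can only enlarge ancestor sets. So
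unblocked paths stay unblocked, and inducing paths stay inducing.
\end{remark}

The following is Theorem~1 of \cite{hhs}, where the marginal $p_K$ is
written $P_{\G_K}$.

\begin{theorem}\label{thm:main}
Let $(A,B,S)$ be a decomposition of $\G$, and let $p\in\M(\G)$. Then
\begin{equation}\label{eq:main}
p_V\,p_S=p_{A\cup S}\,p_{B\cup S},
\end{equation}
and $p_K\in\M(\G_K)$ for each $K\in\{S,\,A\cup S,\,B\cup S\}$.
\end{theorem}

\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ being trivial. If $v$ is
a sink, then $x_v$ occurs in \eqref{eq:bn} only in $k_v$. Hence
$p_{V-v}=\prod_{w\ne v}k_w$ belongs to $\M(\G_{V-v})$, and
\begin{equation}\label{eq:easy}
p_K=k_v\,p_{K-v}\qquad\text{whenever }fa(v)\subseteq K.
\end{equation}
By Remark~\ref{rem:restrict} and induction, the theorem holds with $v$
deleted from every set. We claim that, for a suitable sink $v$ and after
exchanging $A$ and $B$ if necessary,
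\begin{equation}\label{eq:step}
p_K=
\begin{cases}
k_v\,p_{K-v}, & K\in\{V,\ A\cup S\},\\
q\,p_{K-v}, & K\in\{S,\ B\cup S\}.
\end{cases}
\end{equation}
Here $fa(v)\subseteq A\cup S$, and $q$ is $1$ if $v\notin S$ and a kernel
for $v$ given $pa(v)\cap S$ if $v\in S$. The claim completes the
induction. Restoring $v$ multiplies both sides of \eqref{eq:main} by
$k_vq$, and each marginal containing $v$ gains a kernel for $v$ given its
parents in $\G_K$.

\emph{Case 1: some sink $v$ lies outside $S$.} Say $v\in A$. No edge joins
$A$ to $B$, so $fa(v)\subseteq A\cup S$. Then \eqref{eq:easy} gives the
first line of \eqref{eq:step}, and the second holds with $q=1$.

\emph{Case 2: every sink lies in $S$.} Take a sink $v$, with component
$D$. This component cannot meet both $A$ and $B$. Otherwise a shortest
path in $\HH$ from $A$ to $B$ would have all its internal vertices in $S$,
all of them colliders, and would be unblocked. So we may assume that
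$U=D\setminus S$ is contained in $A$.

Edges leaving vertices outside $S$ belong to $\HH$. Consequently,
\begin{equation}\label{eq:fam}
\begin{aligned}
fa(w)&\subseteq U\cup S &&\text{for }w\in D,\\
fa(w)\cap U&=\emptyset &&\text{for }w\notin D.
\end{aligned}
\end{equation}
In particular $fa(v)\subseteq A\cup S$, and \eqref{eq:easy} again gives
the first line of \eqref{eq:step}. For $K\in\{S,B\cup S\}$, put
\[
F=\int\prod_{w\in D}k_w\,dx_U,\quad
h_K=\int\prod_{w\notin D}k_w\,dx_{V\setminus(K\cup U)} .
\]
By \eqref{eq:fam} and Lemma~\ref{lem:main}, $F$ depends only on
$x_{fa(v)\cap S}$. The integrand of $h_K$ involves neither $x_U$ nor
$x_v$. With $\bar F=\int F\,dx_v$, we therefore have
\begin{equation}\label{eq:split}
p_K=F\,h_K,\qquad p_{K-v}=\bar F\,h_K .
\end{equation}
Thus the kernel $q=F/\bar F$, which is the same for both sets $K$, gives
the second line of \eqref{eq:step}. Where $\bar F\in\{0,\infty\}$, take
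$q$ to be any fixed density in $x_v$. On that set
$p_{K-v}\in\{0,\infty\}$, so the densities $p_{K-v}$ and $p_K$ vanish
almost everywhere there, and \eqref{eq:step} still holds.
\end{proof}

\begin{example}
Let $\G$ have edges $a\to r$, $a\to v$, $r\to v$, $s\to v$, and $b\to s$.
Take $A=\{a\}$, $B=\{b\}$, and $S=\{r,s,v\}$. Every path from $b$ to $a$
is blocked at $s$. The only non-adjacent pair in $S$ is $r,s$, and every
path between them has the sink $v$ as a collider. Hence $(A,B,S)$ is a
decomposition. Delete $v,r,a,s,b$ in this order, and write $q_v,q_r,q_s$
for the kernels produced by Case~2. Then
\begin{align*}
p_V&=k_ak_rk_v\cdot k_bk_s, & p_S&=q_rq_v\cdot q_s,\\
p_{A\cup S}&=k_ak_rk_v\cdot q_s, & p_{B\cup S}&=q_rq_v\cdot k_bk_s .
\end{align*}
The two sides of \eqref{eq:main} consist of the same eight factors.
\end{example}

The collapsibility statements that precede the theorem in
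\cite[Lemma~1 and Proposition~3]{hhs} now follow from it.

\begin{corollary}
We have $\M(\G,K)=\M(\G_K)$ if $K$ is d-convex, and also if $K=A\cup S$ or
$K=B\cup S$ for a decomposition $(A,B,S)$.
\end{corollary}

\begin{proof}
If $K$ is d-convex, then $(V\setminus K,\emptyset,K)$ is a decomposition.
So Theorem~\ref{thm:main} gives $\M(\G,K)\subseteq\M(\G_K)$ in every case.
Conversely, multiply a member of $\M(\G_K)$ by a fixed density in $x_w$
for each $w\notin K$. The product lies in $\M(\G)$ and has the prescribed
marginal.
\end{proof}

\subsection{Decomposition Along a Tree}

Let $T=(\mathcal C,\mathcal E)$ be a tree whose nodes are subsets of $V$
with union $V$. For an edge $e=\{C,C'\}$, put $S_e=C\cap C'$, and let
$V_e,V'_e$ be the unions of the nodes on its two sides. We say that $T$
\emph{decomposes} $\G$ if $(V_e\setminus S_e,\,V'_e\setminus S_e,\,S_e)$
is a decomposition for every $e$. This is the property of minimal
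d-decomposition trees on which \cite[Corollary~1]{hhs} rests. As there,
the tree formula follows by iteration.

\begin{corollary}
If $T$ decomposes $\G$ and $p\in\M(\G)$, then
\[
p\prod_{e\in\mathcal E}p_{S_e}=\prod_{C\in\mathcal C}p_C ,
\]
and every marginal in this formula factorizes according to its induced
subgraph.
\end{corollary}

\begin{proof}
The case of one node is trivial. Otherwise, let $C$ be a leaf with edge
$e$, and let $W$ be the union of the other nodes. Theorem~\ref{thm:main}
gives $p\,p_{S_e}=p_C\,p_W$, with each marginal factorizing as required.
The set $C\cap W=S_e$ lies in the neighbour of $C$. Hence removing $C$
replaces the two unions at any other edge by their intersections with $W$.
By Remark~\ref{rem:restrict}, the smaller tree decomposes $\G_W$, and
induction applies to $p_W$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

We have derived the decomposition theorem of \cite{hhs} from the product
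formula by deleting one sink at a time. Each hypothesis has one task.
D-separation places the factors that fuse with the sink on one side of the
separator. D-convexity ensures that integrating them gives the sink no new
parent. The argument covers discrete, continuous, and mixed variables,
allows densities with zeros, and gives the kernels of the sub-models
explicitly.

The construction of a minimal d-decomposition tree and its running time
\cite[Theorems~2 and~3]{hhs} are separate questions, which we have not
addressed.

\end{document}
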